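# How Much Space Can a TTL Filter Save? Tight Worst-Case Bounds for Piecewise-Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level f-TTL cache of Basu et al. filters out unpopular objects to reach a target hit rate with less space. We determine how far such filtering can go in the worst case. Objects have unit size, and the gaps between an object's requests are exponential, with a rate that persists for at least $m$ requests at a time. A cache tuned to the traffic must come within $\varepsilon$ of the hit rate of an oracle that knows the current rates. If its timers depend on each object's last $k$ requests, it needs $\Theta(\varepsilon^{-1/k}+1/(m\varepsilon))$ times the oracle's space in the worst case. No online policy avoids the second term. For fixed $m$ and $\varepsilon\to0$, the factor is asymptotic to $1/(e\varepsilon)$ with one level and to $1/(em\varepsilon)$ with two or more. We also give tight bounds for finite catalogs. With fixed timers in the ratio $1:m$, f-TTL attains the two-level bound up to a constant. Its own adaptation can do much worse. On a Markov example, with a small step-size constant, it stores a constant fraction of the catalog although its feasible size target is bounded.

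## I. Introduction

A content delivery network that promises a hit rate would like to keep that promise with as little storage as possible. Basu et al. [1] proposed two time-to-live (TTL) algorithms for this setting. The first, d-TTL, adjusts one timer until the hit rate meets its target. The second, f-TTL, grants the full timer only to objects requested twice in close succession, and adjusts a shorter *shallow* timer toward a size target. On a production trace, f-TTL reached the same object hit rate as d-TTL with 49% less space.

**What the existing analysis leaves open.** The problem of minimizing the size is explicitly set aside in [1]. Its guarantees therefore do not say what a third level, or an entirely different policy, could add. Moreover, Theorem 1 of [1] allows f-TTL to end above a feasible size target, and an argument against this outcome is given only for Poisson traffic.

### A. Main Contributions

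We measure a cache by its *overhead*, which is its size divided by that of an oracle that knows the request rates. The first two results assume unit-size objects, exponential gaps whose rates persist for at least $m$ requests, and policies tuned to the traffic law.

1) **Tight bounds for every number of levels.** Theorem 1 gives the following worst-case overheads, up to absolute constants. In the last column, the catalog is at most $N$ times the oracle's average cache size.

| Policies | Hit rate within $\varepsilon$, any catalog | Equal hit rate, finite catalog |
|---|---|---|
| One level (d-TTL) | $1/\varepsilon$ | $\sqrt N$ |
| Two levels (f-TTL) | $\varepsilon^{-1/2}+1/(m\varepsilon)$ | $N^{1/3}+\sqrt{N/m}$ |
| $k$ levels | $\varepsilon^{-1/k}+1/(m\varepsilon)$ | $N^{1/(k+1)}+\sqrt{N/m}$ |
| All online policies | $1+1/(m\varepsilon)$ | $1+\sqrt{N/m}$ |

2) **Exact leading constants.** For fixed $m$, as $\varepsilon\to0$ and $N\to\infty$, a two-level rule attains the best worst-case constant among all online policies. For Poisson traffic with an unrestricted catalog, the constant of f-TTL with fixed timers is within 3.4% of the best two-level constant (Theorem 2).

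3) **Limits of the size adaptation.** Theorem 3 gives Markov traffic in the model of [1] on which f-TTL, with a small step-size constant, exceeds a feasible size target by an unbounded factor. It also shows that the Poisson guarantee of [1] fails as stated for the object hit rate with unequal sizes.

### B. Notations

We write $y^+=\max\{y,0\}$ and $\mathrm{Exp}(\lambda)$ for the exponential law of rate $\lambda$. We use $1/\infty=0$, $1/0=\infty$ and $0/0=0$. Statement numbers in [1] refer to its arXiv version.

## II. System Model and Definitions

### A. Content Request Model

**Assumption 1** ($m$-persistent traffic). There are finitely many recurring objects, each of unit size.

- Each object has a stationary ergodic sequence of rates taking finitely many positive values. Every maximal run of equal rates has length at least $m$.
- Given all rates, the gaps between requests are independent. An object's $j$-th gap is exponential with its $j$-th rate.
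- Unit-size *one-hit wonders*, each requested once, may also arrive as an independent Poisson process.

For $m=\infty$ the rates are constant, which gives the Poisson model of [1] with unit sizes and one-hit wonders. Finite $m$ allows flash crowds to carry a positive fraction of all requests.

### B. Hit Rate and Normalized Size

Probabilities refer to a typical request, so each object is weighted by its long-run request rate. Let $X_0$ be the gap to the next request for the same object, and let $\lambda$ be its rate. Let $X_{-1},X_{-2},\dots$ be that object's earlier gaps. For a one-hit wonder, $\lambda=0$ and all gaps are infinite.

If the request receives the TTL $\tau<\infty$, the hit rate and normalized size of [1] are
$$h=\mathbb P(X_0\le\tau),\qquad s=\mathbb E\min\{X_0,\tau\}.$$
The average number of cached objects is $\Lambda s$, where $\Lambda$ is the total request rate.

**Definition 1.** A *$k$-level policy* computes $\tau$ from $X_{-1},\dots,X_{1-k}$ and fresh randomness, using the same function for all objects. The value $k=\infty$ stands for all randomized online policies, which may use unlimited memory and may prefetch. For these, $h$ is the lower limit of the expected number of hits in $[0,t]$ divided by $\Lambda t$. Similarly, $s$ is the upper limit of the expected total storage time divided by $\Lambda t$.

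**Definition 2.** An *oracle* sees $\lambda$. With probability $o(\lambda)$ it keeps the object until its next request, and otherwise it drops the object at once. We require $o(0)=0$. Its hit rate and size are
$$h_o=\mathbb E\,o(\lambda),\qquad s_o=\mathbb E[o(\lambda)/\lambda].$$
Its *catalog ratio* is $\mathbb E[1/\lambda]/s_o$.

The catalog ratio is the number of objects divided by the average number that the oracle stores. It is infinite when one-hit wonders are present.

### C. Design Objective

Let $0\le\varepsilon\le1/16$ and $2\le N\le\infty$, with $(\varepsilon,N)\ne(0,\infty)$. The *worst-case overhead* is
$$R_k(m,\varepsilon,N)=\sup\ \inf\{\,s/s_o:\ \text{$k$-level policies with } h\ge h_o-\varepsilon\,\}.$$
The supremum is over $m$-persistent traffic and over oracles with $0<h_o<1$ and catalog ratio at most $N$.

The policy is chosen after the traffic law, so our lower bounds apply to perfectly tuned caches. Our upper bounds tune only one scalar $\theta$, on which no cap is imposed.

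## III. TTL-Based Policies

### A. Fixed Timers

**d-TTL and f-TTL.** With fixed timers, d-TTL is the one-level policy $\tau=\theta$. The f-TTL policy has two levels: $\tau=\theta$ if $X_{-1}\le\theta$, and $\tau=\theta^s\le\theta$ otherwise. The case $\theta^s=0$ is called *full filtering*.

**Window rule.** This rule sets $\tau=(\theta-X_{-1})^+$. It is the timer version of LRU-2 [3].

**Band rule.** For $B>1$, this rule sets $\tau=B\theta$ if $\theta/B<X_{-1}\le B\theta$, and $\tau=\theta$ otherwise. After a very short gap the short timer is likely to suffice, and a long one would waste space when the burst ends.

**Graded rule.** For $1\le j\le k$, define
$$D_j=\max_{1\le i\le j}\frac{X_0+X_{-1}+\dots+X_{1-i}}{i},\qquad 
\theta_j=\begin{cases}\theta\min\{1,j^2/m\},&j<k,\\ \theta,&j=k.\end{cases}$$
The object is kept as long as a request would satisfy $D_j\le\theta_j$ for some $j$. Each $D_j$ is nondecreasing in $X_0$, so this is a $k$-level policy.

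### B. The Adaptation of f-TTL

We recall the algorithm of [1] for one content type and the object hit rate. Let $Y(l)$ indicate a hit at request $l$, and let $w(l)$ be the size of the requested object. For targets $(h^*,s^*)$, two variables start at zero and follow
$$\vartheta(l+1)=\mathcal P\big(\vartheta(l)+\eta_0l^{-\alpha}(h^*-Y(l))\big),$$
$$\vartheta^s(l+1)=\mathcal P\big(\vartheta^s(l)+\eta_0l^{-1}w(l)(s^*-s(l))\big).$$
Here $\mathcal P$ projects onto $[0,1]$ and $1/2<\alpha<1$. The timers are $\theta=L\vartheta$ and $\theta^s=\theta\,\Gamma(\vartheta,\vartheta^s)$. The function $\Gamma$ is Lipschitz with values in $[0,1]$. It equals $\vartheta^s$ whenever $\theta\le L'$, where $L'$ is the fixed fraction of $L$ that appears in the feasibility hypothesis of [1].

A request is *recognized* if it arrives within the value of $\theta$ set at the object's previous request. Such requests are the hits and virtual hits of [1]. A recognized request receives the TTL $\theta(l+1)$, and any other request receives $\theta^s(l+1)$. The estimate $s(l)$ is $\theta(l)$ or $\theta^s(l)$, respectively, minus the unexpired TTL of the cached copy if there is one.

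## IV. Analysis of TTL-Based Policies

### A. Main Results

Define
$$\Phi_k=\min\{\varepsilon^{-1/k},N^{1/(k+1)}\},\qquad \Psi=\min\Big\{\frac1{m\varepsilon},\sqrt{\frac Nm}\Big\},$$
with $\Phi_\infty=1$, and with $\Psi=0$ when $m=\infty$.

**Theorem 1.** For all $k,m\in\{1,2,\dots,\infty\}$ and all $(\varepsilon,N)$ as in Section II-C,
$$\tfrac1{46}\max\{\Phi_k,\Psi\}\ \le\ R_k(m,\varepsilon,N)\ \le\ 140\max\{\Phi_k,\Psi\}.$$
Moreover, f-TTL with a suitable fixed $\theta$ and $\theta^s=\theta/m$ meets the hit rate requirement with overhead at most $6\max\{\Phi_2,\Psi\}$.

For example, take $N=\infty$ and $\varepsilon\to0$. Then two levels have the optimal worst-case order among all online policies exactly when $m=O(\varepsilon^{-1/2})$. Under Poisson traffic, $\Theta(\log(1/\varepsilon))$ levels are necessary and sufficient for bounded overhead.

**Theorem 2.** (a) Fix $m<\infty$, and let $\rho_m$ be the positive solution of
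$$\frac{\rho^2}{N}+\varepsilon\rho=\frac1{em}.$$
As $\varepsilon+1/N\to0$,
$$R_1(m,\varepsilon,N)\sim\rho_1,\qquad R_k(m,\varepsilon,N)\sim\rho_m\quad(2\le k\le\infty).$$
These values are attained asymptotically by d-TTL and by the band rule, respectively.

(b) Let $A_w=\max_{x\ge0}x(1+x)e^{-x}$ and $A_f=\max_{x\ge0}x(2e^{-x}-e^{-2x})$. As $\varepsilon\to0$,
$$R_2(\infty,\varepsilon,\infty)\sim\frac{A_w}{2\sqrt{2\varepsilon}}\approx\frac{0.297}{\sqrt\varepsilon}.$$
For $m=\infty$, full filtering with a suitable $\theta$ has overhead at most $1+A_f/(2\sqrt\varepsilon)$, where $A_f/2\approx0.307$.

By part (a), a second level divides the worst-case overhead asymptotically by $m$ when $N=\infty$, and by $\sqrt m$ when $\varepsilon=0$. For fixed $m$, no online policy improves the leading term further.

The last theorem concerns the adaptive algorithm of Section III-B. We say that f-TTL *stays above* $S$ if, on almost every request sequence, the lower limit of its normalized size is at least $S$ for all sufficiently small $\eta_0$. For a given $\eta_0$, the probability of this lower bound then tends to one as $\eta_0\to0$.

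**Theorem 3.** In both examples below, $L$ is any sufficiently large value. The target $(h^*,s^*)$ is attained by fixed timers $\theta^s=\theta\le L'$, so it is feasible in the sense of [1].

(a) Let $0<h^*<1$ and $0<c<h^*/(1+\sqrt{h^*})$. For every large $K$, there is traffic satisfying Assumption 1.1 of [1], with $K$ unit-size recurring objects and total rate one, on which f-TTL stays above $cK$. The target $s^*$ is bounded independently of $K$.

(b) There is Poisson traffic satisfying Assumption 1.2 of [1], with two recurring objects of unequal sizes, on which f-TTL stays above some $S>s^*$.

At a target hit rate of 60%, part (a) has f-TTL storing a third of the recurring catalog. Part (b) contradicts Lemma 1 and Corollary 1 of [1] as stated for the object hit rate. It says nothing against them for equal sizes or for the byte hit rate.

### B. Proof Sketch of Main Results

Complete proofs are in the Appendix.

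A timer policy misses some requests that the oracle serves, and it must replace them with hits that the oracle declines. We bound the lost hits by a multiple of $s_o/\theta$. This one inequality controls both the replacement hits and the length of the timer.

The two lower bounds have different causes. First, $k$ gaps distinguish rate $1$ from rate $1/r$ with likelihood ratio at most $r^k$. Second, no online policy can foresee the start of a burst, which accounts for a fraction $1/m$ of the burst's hits.

In Theorem 3, the shallow timer starts near zero, so the deep timer must grow to pursue the hit rate. The resulting excess size then prevents the shallow timer from growing.

## V. Related Work

**Filtering.** O'Neil, O'Neil and Weikum [4] proved that LRU-$k$ is optimal under independent references among policies that use the last $k$ request times. Our likelihood comparison for Theorem 2(b) is a timer version of their argument. The lower cutoff of the band rule resembles their correlated reference period [3]. Stronger filters are known to approach the static optimum under independent references [6], [7], at the price of slower mixing [8]. We know of no earlier tight worst-case bound on the space that $k$ levels need.

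**Worst-case analysis.** Carlsson and Eager [5] showed that caching on the $k$-th request has competitive ratio $k+1$ for the sum of storage and miss costs on arbitrary sequences. Under that measure, filtering only hurts. Classical and recent analyses of stochastic paging [11]–[13] bound miss costs at a fixed capacity. Comparing a policy with a benchmark that has less space goes back to Sleator and Tarjan [14].

**Changing popularity.** Our oracle is an average-size version of the hazard rate benchmark of Panigrahy et al. [2], and we count hits through conditional intensities as they do. Ferragut et al. [10] optimize timers for known gap distributions. Leconte et al. [9] give an asymptotically optimal policy for a given shot noise model. Theorems 1 and 2 determine the worst-case distance between online policies and the oracle over all traffic satisfying Assumption 1.

**Adaptation.** Lock-in of stochastic approximation near a stable point is well known [15]. Theorem 3 shows that f-TTL is trapped above its size target from its prescribed initial state.

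## VI. Conclusions

For $m$-persistent traffic, the worst-case cost of a timer cache has two parts. One comes from short memory and shrinks with each added level. The other comes from changes in popularity and cannot be removed by any online policy. The structure of f-TTL is optimal in order among two-level policies when its shallow timer is $\theta/m$, but its size feedback can keep that timer too small. Our upper bounds use fixed timers and a known $m$. Attaining them with a self-tuning algorithm that does not know $m$ remains open.

## Appendix: Proof of Main Results

### A.1 Static Analysis: Upper Bounds

If $h_o\le\varepsilon$, the empty cache suffices. Otherwise, take any rule of Section III-A, with $\theta^s=\theta/m$ in the case of f-TTL. Its hit rate is continuous in $\theta$, tends to $0$ as $\theta\to0$, and tends to $\mathbb P(\lambda>0)$ as $\theta\to\infty$. The last limit exceeds $h_o-\varepsilon$. This is clear if $\varepsilon>0$. If $\varepsilon=0$, then $N<\infty$ and the limit is $1$.

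Fix $\theta$ with $h=h_o-\varepsilon$, and put
$$x=\lambda\theta,\qquad a=\mathbb P(X_0\le\tau\mid\lambda),\qquad v=\frac{\mathbb E[\min\{X_0,\tau\}\mid\lambda]}{\theta},$$
$$u=v\,(1-o(\lambda)),\qquad \sigma=s_o/\theta=\mathbb E[o(\lambda)/x].$$
Given the rates, $X_0$ is exponential and independent of $\tau$, so $a=xv$. The catalog constraint reads $\mathbb E[1/x]\le N\sigma$.

For a recurring object, let $J$ be the position of $X_0$ in its run of equal rates, with $J=\infty$ if the rate is constant. Given $\lambda$ and $J$, the latest $J$ gaps, including $X_0$, are independent $\mathrm{Exp}(\lambda)$ variables.

**Lemma 1.** For $\lambda>0$ and finite $i$, we have $\mathbb P(J=i\mid\lambda)\le1/m$.

*Proof.* The case $m=\infty$ is immediate. Otherwise fix an object and a rate $\ell$, and let $q_i=\mathbb P(\lambda=\ell,J=i)$ for that object. By stationarity, $q_i$ is the probability that a run of rate $\ell$ and length at least $i$ starts at index $0$. Hence $q_i\le q_1$, with equality for $i\le m$. It follows that $mq_i\le mq_1\le\mathbb P(\lambda=\ell)$. Now average over objects. ∎

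**Lemma 2.** Suppose that $x(1-a)\le A$ for all $\lambda$. Then
$$\mathbb E[xu]+\varepsilon\le A\sigma,\qquad \frac{s}{s_o}\le1+\frac{\mathbb Eu}{\sigma}.\tag{1}$$
If also $v\le g$ whenever $x\le t$, then
$$\frac s{s_o}\le1+\frac At+g\min\{A/\varepsilon,\ tN\}.\tag{2}$$

*Proof.* Write $o=o(\lambda)$. Since $\mathbb Ea=\mathbb Eo-\varepsilon$,
$$\mathbb E[a(1-o)]+\varepsilon=\mathbb E[o(1-a)]\le A\,\mathbb E[o/x].$$
This is the first inequality in (1). For the second, $s/\theta=\mathbb E[vo]+\mathbb Eu$, and $v\le1/x$ gives $\mathbb E[vo]\le\sigma$.

Next,
$$\mathbb Eu\le\mathbb E[xu]/t+g\,\mathbb P(x\le t).$$
By (1), $\mathbb P(x\le t)\le1\le A\sigma/\varepsilon$. By Markov's inequality, $\mathbb P(x\le t)\le t\,\mathbb E[1/x]\le tN\sigma$. These bounds give (2). ∎

**Proof of the upper bounds in Theorem 1.** Let $k$ be finite. Set $M=\max\{\Phi_k,\Psi\}\ge1$ and $W=\min\{1/\varepsilon,N/M\}$. The inequalities $M\ge\Phi_k$ and $M\ge\Psi$ give, respectively,
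$$W\le M^k,\qquad W/m\le M.\tag{3}$$

*f-TTL.* The miss probability is at most $2e^{-x}$ when $J>1$, and at most $e^{-x/m}$ when $J=1$. By Lemma 1 and $ye^{-y}\le1/e$, we may take $A=3/e$. Also,
$$v\le 1/m+\mathbb P(X_{-1}\le\theta\mid\lambda)\le x+2/m.$$
Apply (2) with $t=1/M$, and then (3) with $k=2$. The overhead is at most
$$1+AM+(1/M+2/m)AW\le1+4AM\le6M.$$

*Graded rule.* We use two facts about the running means of independent $\mathrm{Exp}(1)$ variables.

- Their supremum exceeds $y$ with probability at most $1/y$. This is Doob's inequality for the reverse martingale of means.
- The $j$-th mean is at most $y$ with probability at most $(jy)^j/j!\le(ey)^j$.

Condition on $\lambda>0$ and $J=i$, and let $j_0=\min\{i,k\}$. A miss implies $D_{j_0}>\theta_{j_0}$. By the first fact, $x$ times the miss probability is at most $\theta/\theta_{j_0}$. This equals $1$ for $i\ge k$, and is at most $1+m/i^2$ for $i<k$. Lemma 1 gives $x(1-a)\le1+\pi^2/6$, so we may take $A=3$.

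A hit implies one of two events. Either the latest $j$ gaps have mean at most $\theta_j$ for some $j<j_0$, or the latest $j_0$ gaps have mean at most $\theta$. For $ex\le1/2$, the second fact and Lemma 1 give
$$a\le(ex)^k+\frac1m\sum_{j\ge1}(j^2+1)(ex)^j\le(ex)^k+\frac{14ex}m.$$
Thus $v\le e(M^{1-k}+14/m)$ for $x\le t=1/(2eM)$. This also holds for one-hit wonders, which have $v=\theta_1/\theta$. By (2) and (3), the overhead is at most
$$1+6eM+3eW(M^{1-k}+14/m)\le1+51eM\le140M.$$
The case $k=\infty$ follows because $R_\infty\le R_k$ and $\Phi_k\to1$. ∎

**Proof of the upper bounds in Theorem 2.** (a) Consider d-TTL or the band rule, both of which have $\tau\ge\theta$. Let $A$ satisfy the hypothesis of Lemma 2. Put
$$v_0=\frac{\mathbb E[\min\{X_0,\theta\}\mid\lambda]}{\theta},\qquad u_0=v_0\,(1-o(\lambda)),\qquad \rho=\frac{\mathbb Eu_0}{\sigma}.$$
Then $u_0\le\min\{u,1\}$ and $\mathbb E\min\{X_0,\theta\}\le(1+\rho)s_o$. For finite $N$, the Cauchy–Schwarz inequality gives
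$$(\mathbb Eu_0)^2\le\mathbb E[1/x]\,\mathbb E[xu_0^2]\le N\sigma\,\mathbb E[xu].$$
Hence $\rho^2/N\le\mathbb E[xu]/\sigma$, which is trivial for $N=\infty$. Also $\varepsilon\rho\le\varepsilon/\sigma$. Adding these and using (1),
$$\rho^2/N+\varepsilon\rho\le A.\tag{4}$$
For d-TTL we may take $A=1/e$, so its overhead is at most $1+\rho_1$. Note that $\rho_1$ and $\rho_m$ tend to infinity.

For the band rule, the miss probability is at most $e^{-x}$ when $J=1$. When $J>1$, it is at most $e^{-Bx}+e^{-x}(x/B+e^{-Bx})$, and $x$ times this is at most $2/B$. We may therefore take $A=1/(em)+2/B$. The left side of (4) is increasing and convex in $\rho\ge0$ and vanishes at zero, so $\rho\le(1+2em/B)\rho_m$.

It remains to bound the storage at ages beyond $\theta$. This is at most $B\theta$ times the probability that $X_{-1}$ lies in the band. By stationarity, that probability equals $\mathbb E[e^{-x/B}-e^{-Bx}]$. The integrand is at most $B/x$, and it is also at most $B(1-e^{-x})=Bxv_0$. Weighting these bounds by $o(\lambda)$ and $1-o(\lambda)$ shows that the probability is at most
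$$B\sigma+B\,\mathbb E[xu]\le B(1+A)\sigma.$$
The overhead is therefore at most $1+(1+2em/B)\rho_m+B^2(1+A)$. Taking $B=\rho_m^{1/3}$ gives $(1+o(1))\rho_m$.

(b) With constant rates, full filtering has $a=(1-e^{-x})^2$. The window rule has $a=G(x)$, where $G(x)=1-(1+x)e^{-x}$. Thus Lemma 2 applies and $v\le bx$, with $(A,b)=(A_f,1)$ and $(A,b)=(A_w,1/2)$, respectively. Since $(\mathbb Eu)^2\le\mathbb E[u^2]\le b\,\mathbb E[xu]$, inequality (1) gives
$$A\sigma\ge(\mathbb Eu)^2/b+\varepsilon\ge2\sqrt{\varepsilon/b}\ \mathbb Eu.$$
The overhead is at most $1+(A/2)\sqrt{b/\varepsilon}$. ∎

### A.2 Lower Bounds for $k$ Levels

Take one *hot* object of constant rate $1$ and some *cold* objects of constant rate $1/r$, where $r>1$. This traffic is $m$-persistent for every $m$. The oracle stores only the hot object, so a policy's overhead is its average number of cached objects.

For a $k$-level policy, let $a_H$ and $a_C$ be the hit probabilities of hot and cold objects. They are also the fractions of time that these objects are cached. The policy needs $1-\varepsilon\Lambda$ hits per unit time, and a cached cold object earns hits at rate $1/r$. Its overhead is therefore at least
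$$r\,(1-a_H-\varepsilon\Lambda).\tag{5}$$

**Proof that $R_k\ge\Phi_k/46$ for finite $k$.** Use
$$K=\lfloor\min\{N,(8\varepsilon)^{-(k+1)/k}\}\rfloor\ge2$$
objects in total, and let $r=K^{1/(k+1)}$. The catalog ratio is $K\le N$. Since $\Lambda\le1+r^k\le2r^k$, we have $\varepsilon\Lambda\le1/4$.

A hit is determined by $k$ gaps and the policy's randomness. The joint density of $k$ cold gaps is everywhere at least $r^{-k}$ times that of $k$ hot gaps. Hence $a_C\ge r^{-k}a_H$.

If $a_H\ge1/2$, the overhead is at least $Kr^{-k}/2=r/2$. Otherwise, (5) is at least $r/4$. Finally, $r\ge\Phi_k/(8\sqrt2)$ and $32\sqrt2<46$. ∎

**Proof of the lower bound in Theorem 2(b).** Let $y_0$ maximize $y(1-G(y))$, whose maximum is $A_w$. Set $t=\sqrt{2\varepsilon}$ and $r=y_0/t$, and use $K=\lfloor A_w/t^3\rfloor$ cold objects.

Write $a_H=G(y)$ with $y\in[0,\infty]$. The likelihood ratio of two cold gaps to two hot gaps increases with their sum. By the Neyman–Pearson lemma, the event $\{X_0+X_{-1}\le y\}$ minimizes $a_C$ among all randomized tests with this $a_H$. Hence $a_C\ge G(y/r)$.

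If $y\ge y_0$, the overhead is at least $KG(t)\sim A_w/(2t)$. If $y<y_0$, then (5) is at least
$$A_w/t-\varepsilon(r+K)\sim A_w/(2t).\qquad∎$$

### A.3 Lower Bounds for All Online Policies

First take a single Poisson object and the oracle $o(\lambda)=1/2$, whose catalog ratio is $2$. Every online policy has $h\le\lambda s$, so
$$R_\infty\ge1-2\varepsilon\ge7/8.\tag{6}$$

**The burst process.** Let $m<\infty$, $r>1$ and $0<p<1$. A single object repeats the following cycle, in its stationary version. It has $m$ *fast* gaps of rate $1$, followed by $m$ *slow* gaps of rate $1/r$. Before each further gap, a coin is tossed. With probability $p$ the gap is the first fast gap of a new cycle, and otherwise it is slow.

The mean duration and the mean number of requests of a cycle are
$$T=m+r(m-1+1/p),\qquad Q=2m-1+1/p.$$
The oracle stores the object during fast gaps. Per cycle, it earns $m$ hits and uses mean storage time $m$. Its catalog ratio is $T/m$.

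Consider an online policy with $h\ge h_o-\varepsilon$. We reveal to it the rate of every completed gap, which can only help it. Quantities *per cycle* are long-run expected rates multiplied by $T$. Let $U$ be the policy's storage time per cycle, so that its overhead is $U/m$.

Call a gap *uncertain* if it follows a coin toss. There are $1/p$ such gaps per cycle on average. At age $y$, an uncertain gap is fast with conditional probability
$$\frac{pe^{-y}}{pe^{-y}+(1-p)e^{-y/r}}.$$
The request intensity at that age therefore satisfies
$$z(y)\le\frac1r+\min\Big\{p,\ \frac{p}{1-p}e^{-y(1-1/r)}\Big\}.\tag{7}$$
In the $m$ forced slow gaps, the intensity is $1/r$.

The remaining $m-1$ fast gaps yield at most $m-1$ hits per cycle. The policy must therefore earn at least $1-\varepsilon Q$ hits per cycle from uncertain and forced slow gaps. Its expected number of such hits is the expected integral of the intensity over the parts of these gaps during which the object is cached.

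**Proof that $R_\infty\ge\Psi/24$.** For $\Psi\le6$, use (6). Otherwise take $r=m\Psi/6>m$ and $p=1/r$. Then $T/m\le2r^2/m\le N$ and $\varepsilon Q\le3\varepsilon r\le1/2$. By (7), at least $1/2$ hit per cycle must be earned at intensity at most $2/r$. Hence $U/m\ge r/(4m)=\Psi/24$.

Together with (6), Section A.2 and $R_k\ge R_\infty$, this completes the proof of Theorem 1. ∎

**Proof of the lower bounds in Theorem 2(a).** Write $\rho=\rho_m$, and take
$$p=\frac1{m\rho},\qquad r=\min\Big\{\frac N{\rho+2},\ \rho^2\Big\}.$$
Since $\rho\to\infty$ and $N\ge em\rho^2$, we have $p\to0$ and $r\to\infty$. The catalog ratio is $T/m\le r(\rho+2)\le N$.

Put $\beta=1/(pr)$. For either value of $r$, we have $\beta=m\rho^2/N+o(1)$. Also $\varepsilon Q=m\varepsilon\rho+o(1)$. The equation defining $\rho$ thus gives
$$\beta+\varepsilon Q=1/e+o(1).\tag{8}$$

Let $\zeta=1/r+p/e=p(\beta+1/e)$, and bound the intensity $z$ by $\zeta+(z-\zeta)^+$. The second term vanishes in forced slow gaps. Using (7) for the uncertain gaps,
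$$1-\varepsilon Q\le\zeta U+\int_0^\infty\Big(\frac{e^{-y(1-1/r)}}{1-p}-\frac1e\Big)^+dy=\zeta U+1-\frac2e+o(1).$$
By (8), $\zeta U\ge\beta+1/e-o(1)$. Therefore $U\ge(1-o(1))/p$, and the overhead is at least $(1-o(1))\rho_m$. Since $R_\infty\le R_k\le R_2$, this settles all $k\ge2$.

The performance of a one-level policy, and that of an oracle, depends only on the law of $\lambda$. Take the instance above with persistence $1$, and repeat each term of its rate sequence $m$ times, with a uniform random phase. The result is $m$-persistent and has the same law of $\lambda$. Hence $R_1\ge(1-o(1))\rho_1$. ∎

### A.4 Dynamic Analysis

In this section, arrivals are Poisson and labels follow a finite Markov chain with positive transition probabilities. A rare state, if present, produces one-hit wonders. Write $h(\theta,\theta^s)$ and $s(\theta,\theta^s)$ for the hit rate and normalized size under fixed timers. As in [1], the normalized size weights each request by its object's size.

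**Lemma 3.** Suppose that some $\theta_1<L'$ satisfies $h(\theta_1,0)<h^*$ and $s(\theta_1,0)>s^*$. Then f-TTL stays above $s(\theta_1,0)$.

*Proof.* By continuity, choose $\theta_2\in(\theta_1,L')$ and $\gamma\in(0,1)$ with $h(\theta_2,\gamma\theta_2)<h^*$. Let $\bar Y(l)$ indicate a hit under the fixed pair $(\theta_2,\gamma\theta_2)$.

The *holding time* of a request is the smaller of its TTL and the gap to the object's next request. Denote it by $\underline s(l)$ under the fixed pair $(\theta_1,0)$, and by $\hat s(l)$ under the adaptive algorithm.

*Bounds on the request sequence.* Cut the sequence before each request for object 1 that follows a silence longer than $L$. No timer survives a cut. After the first block, the blocks are independent and identically distributed, and their lengths have geometric tails. Almost surely, the block containing request $l$ therefore has length $O(\log l)$.

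Fix $\alpha'\in(1/2,\alpha)$. The law of the iterated logarithm, applied to the blocks, gives constants $c_1,c_2>0$ such that almost surely
$$\sum_{l\le n}(h^*-\bar Y(l))=c_1n+O(n^{\alpha'}),\qquad\sum_{l\le n}w(l)(\underline s(l)-s^*)=c_2n+O(n^{\alpha'}).$$
Fix such a request sequence. All constants below may depend on it, but not on $\eta_0$.

Summation by parts shows that $\sum_{l\le n}l^{-\alpha}(h^*-\bar Y(l))$ grows as a positive multiple of $n^{1-\alpha}$. It also gives a finite $Z$ such that, for every interval $I$ of indices,
$$\sum_{l\in I}\frac{\bar Y(l)-h^*}{l^\alpha}\le Z,\qquad\sum_{l\in I}\frac{w(l)(s^*-\underline s(l))}{l}\le Z.\tag{9}$$
Enlarge $Z$ so that it also bounds $\sum l^{-\alpha}$ over every block.

Let $d=(\theta_2-\theta_1)/3$, and take $\eta_0\le\min\{1/2,d/(LZ)\}$. Then $\theta$ changes by at most $d$ during a block. Let $l^*\le\infty$ be the first index with $\vartheta^s(l^*)>\gamma$.

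*The deep timer becomes large.* Suppose that $l<l^*$ and $\theta(l)\le\theta_2-d$. All earlier requests in the block used timers $\theta\le\theta_2$ and $\theta^s\le\gamma\theta_2$. Hence $Y(l)\le\bar Y(l)$. The upper projection is inactive, so
$$\theta(l+1)\ge\theta(l)+\eta_0Ll^{-\alpha}(h^*-\bar Y(l)).$$
It follows that $\theta$ exceeds $\theta_2-d$ by some index $n_0=O(\eta_0^{-1/(1-\alpha)})$, unless $l^*\le n_0$.

A later excursion below $\theta_2-d$ loses at most $d$ in its first step. By (9), it loses at most $d$ more up to index $l^*$. Thus $\theta(l)\ge\theta_1$ for $n_0<l\le l^*$.

Let $n_1=O(n_0)$ be the start of the first block after $n_0$. A request in $[n_1,l^*)$ whose preceding gap is at most $\theta_1$ is recognized, and receives a TTL of at least $\theta_1$. Every other request has $\underline s(l)=0$. Therefore
$$\hat s(l)\ge\underline s(l)\qquad(n_1\le l<l^*).\tag{10}$$

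*The shallow variable stays small.* Let $\tau(l)$ be the TTL assigned at request $l$. Let $\psi(l)$ be the unexpired TTL that this request finds, or zero if the object is not cached. Since $\Gamma$ is Lipschitz,
$$s(l)=\tau(l)-\psi(l)+O(l^{-\alpha}).$$
If $l^+$ is the next request for the same object, then $\hat s(l)=\tau(l)-\psi(l^+)$. We set $\psi(l^+)=0$ if there is no such request.

Take an interval $I\subset[n_1,l^*)$. Apart from at most one request per recurring object, every request in $I$ with $\psi>0$ equals $l^+$ for some $l\in I$. Since $1/l^+\le1/l$ and $\sum l^{-1-\alpha}<\infty$, inequalities (9) and (10) give
$$\sum_{l\in I}\frac{w(l)(s^*-s(l))}l\le\sum_{l\in I}\frac{w(l)(s^*-\hat s(l))}l+O(1)\le Z+O(1).$$
The terms with $l<n_1$ have total absolute value $O(\log n_1)$.

Suppose that $l^*$ is finite. After the last visit of $\vartheta^s$ to zero before $l^*$, projection can only lower it. Summing its increments from that visit gives
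$$\vartheta^s(l^*)=O(\eta_0\log(1/\eta_0)).$$
For small $\eta_0$ this is below $\gamma$, a contradiction. Hence $l^*=\infty$, and (10) proves the lemma. ∎

**Proof of Theorem 3.** (a) Choose $h^*<\delta<q<\sqrt{h^*}$ with $q(q-\delta)/(1-\delta)>c$. This is possible because the expression tends to $h^*/(1+\sqrt{h^*})$ as $\delta\downarrow h^*$ and $q\uparrow\sqrt{h^*}$.

Requests arrive at rate one. The label chain has $K$ recurring states and one rare state. It repeats its state with probability $\delta$, and otherwise draws a state uniformly. Put $b=(1-\delta)/(K+1)$. The gaps $X$ of a recurring object are independent. Each is $\mathrm{Exp}(1)$ with probability $\delta+b$, and otherwise is the sum of independent $\mathrm{Exp}(1)$ and $\mathrm{Exp}(b)$ variables.

For fixed $\theta$, we have $h(\theta,\theta)\to\delta(1-e^{-\theta})$ as $K\to\infty$. Since $\delta>h^*$, a single timer bounded independently of $K$ attains $h^*$. Let $s^*$ be its normalized size, which is at most that timer.

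Define $\kappa>0$ by $q=1-(1-\delta)e^{-(1-\delta)\kappa}$, and put $\theta_1=\kappa K$. Then
$$\mathbb P(X\le\theta_1)\to q,\qquad \frac{\mathbb E\min\{X,\theta_1\}}{K}\to\frac{q-\delta}{1-\delta}.$$
The fraction of rare requests tends to zero, so
$$h(\theta_1,0)\to q^2<h^*,\qquad \frac{s(\theta_1,0)}K\to\frac{q(q-\delta)}{1-\delta}>c.$$
Lemma 3 applies for large $K$ and any $L'>\theta_1$.

(b) Take two objects with Poisson rates $2$ and $1$ and with sizes $10$ and $1$. Size is nondecreasing in popularity, as Assumption 1.2 of [1] requires.

The single timer $\ln2$ gives hit probabilities $3/4$ and $1/2$. Its object hit rate is $h^*=2/3$, and its normalized size is $s^*=8/21$.

Full filtering with $e^{-\theta_1}=0.35$ gives hit probabilities $0.8775^2$ and $0.65^2$. Hence
$$h(\theta_1,0)<0.655<h^*,\qquad s(\theta_1,0)>8.12/21>s^*.$$
Lemma 3 applies for any $L'>\theta_1$. The inequalities are strict, so the example persists if one-hit wonders are added at a small rate and the targets are recomputed for the timer $\ln 2$. ∎
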